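\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zb}{\overline{Z}}

\begin{document}
\title{Sharp deviation rates of the averaged stochastic gradient algorithm for $p$-means: Gaussian tails are not always enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-mean, $1<p<2$, is a location parameter lying between the geometric median and the mean. For data with moments of all orders, its averaged stochastic gradient estimate converges at rate $n^{-1/2}$ in every $L^q$. We ask whether its error probability is exponentially small in $n$. With steps of order $n^{-\alpha}$ and $p>2-\alpha$, this is the case if and only if $\E\exp(c\|X\|^{\beta_*})<\infty$ for some $c>0$, where $\beta_*=(p-1)(3-p-\alpha)/(1-\alpha)$. This is more than the sample mean needs, and it can exclude Gaussian data: for $p=3/2$ it does so exactly when $\alpha>5/6$. We deduce the criterion from non asymptotic deviation bounds in separable Hilbert spaces, which are sharp up to constants for all $p$, $\alpha$ and all Weibull tails. We also compute the exact large deviation rate below this threshold, and the order of growth in $q$ of the best constant in the $L^q$ rate.
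\end{abstract}

\section{Introduction}

When observations are numerous, high dimensional and received one at a time, location parameters are conveniently estimated by recursive methods. Given a random variable $X$ in a separable Hilbert space $H$ and $p\in(1,2)$, we are interested in the $p$-mean
\[
m:=\arg\min_{z\in H}\E\left[\|X-z\|^p-\|X\|^p\right].
\]
An observation at distance $y$ pulls on $m$ with force $y^{p-1}$ only, and this is the reason for preferring $m$ to the mean. The gain is visible in large deviations. The sample mean has exponentially small error probabilities under Cram\'er's condition $\E e^{c\|X\|}<\infty$, while $\E e^{c\|X\|^{p-1}}<\infty$ is enough for the empirical $p$-mean (Remark \ref{rmqemp}). In practice, one would like to replace the latter by the average $\Zb_n$ of stochastic gradient iterates \citep{RM,Ru,PJ}.

\citet{GB} proved that $\Zb_n$ converges at rate $n^{-1/2}$ in every $L^q$ for a class of locally strongly convex objectives. He put forward $p$-means as an example out of reach of earlier methods, because the gradient is unbounded. The dependence of his constants on $q$ is not tracked, so the resulting error probabilities are only known to be smaller than any power of $n$. Further moment bounds for objectives of subquadratic growth were obtained by \citet{GP} and \citet{ZHCX}, under exponential integrability of the noise. Concentration inequalities were proved by \citet{FM}, \citet{FF} and \citet{FAD} under global attractivity or contraction conditions, which $p$-means do not satisfy. When the gradient is bounded, \citet{CCG} gave confidence balls for the geometric median, and \citet{CKW} gave tail bounds for real quantiles. To our knowledge, the deviations of the recursive $p$-mean have not been studied.

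Our purpose is to find out whether $\Zb_n$ keeps the exponential accuracy of the empirical $p$-mean. In general it does not, and it can even require lighter tails than the sample mean. The reason is the following. Take steps $c_\gamma n^{-\alpha}$ and let $\tau=(2-p)/(1-\alpha)$. An early observation of size $y$ sends the algorithm to a distance $R\approx y^{p-1}$. The way back takes about $R^\tau$ iterations, each of which enters the average, so that $n\Zb_n$ is shifted by about $y^{(p-1)(1+\tau)}$. For $2-\alpha<p<2$ this exponent exceeds $1$: the outlier weighs more than it would in the sample mean. A long run of moderate outliers is a second source of error. We prove that these mechanisms, together with Gaussian fluctuations, determine the order of the deviations.

The idea that the area under one long excursion can slow down the large deviations of a time average is known for reflected random walks \citep{DM,BBRZ}. The competition between Gaussian fluctuations and one large term goes back to \citet{Na}. Here the decreasing steps and the unbounded gradient interact, and this creates a threshold which is not monotone in $p$.

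Section \ref{secalgo} sets out the assumptions, the algorithm and some properties of the gradient. Section \ref{secex} checks the assumptions on two families of laws. The results are stated in Section \ref{secrates} and proved in Section \ref{secproofs}. Technical lemmas are proved in the Appendix.

\section{The algorithm and assumptions}\label{secalgo}

\subsection{Assumptions and notation}

Set $a:=p-1$ and $J(x):=\|x\|^{a-1}x$, with $J(0)=0$. We always suppose that $\E\|X\|^a<\infty$. The objective is then strictly convex and coercive, and $m$ is the only zero of $\Phi(z):=\E[J(z-X)]$. For a unit vector $\omega$ and $\epsilon,y>0$, let
\[
\pi_{\omega,\epsilon}(y):=\PP\left(\|X-m\|\ge y,\ \left\|\frac{X-m}{\|X-m\|}-\omega\right\|\le\epsilon\right).
\]
We use the following assumptions, in which $\beta>0$.
\begin{itemize}
\item[\textbf{(H)}] $\sup_{\|z-m\|\le1}\E\|X-z\|^{p-3}<\infty$.
\item[\textbf{(W$_\beta$)}] $\E\exp(c\|X-m\|^\beta)<\infty$ for some $c>0$.
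\item[\textbf{(L$_\beta$)}] For some $\omega$ and all $\epsilon>0$, $\liminf_{y\to\infty}y^{-\beta}\log\pi_{\omega,\epsilon}(y)>-\infty$.
\item[\textbf{(E$_\beta$)}] For some $\omega$, some $\lambda>0$ and all $\epsilon>0$, as $y\to\infty$,
\[
\log\PP(\|X-m\|\ge y)\sim\log\pi_{\omega,\epsilon}(y)\sim-\lambda y^\beta.
\]
\end{itemize}
Assumption \textbf{(H)} is in force throughout the paper. It is implied by the non-concentration condition (B2') of \citet{GB}. Assumption \textbf{(W$_\beta$)} gives upper bounds, and \textbf{(L$_\beta$)} says that the exponent $\beta$ is attained in some direction. Assumption \textbf{(E$_\beta$)} implies both and is only needed for exact constants.

\subsection{The algorithm}

Let $X_1,X_2,\dots$ be independent copies of $X$, generating the filtration $(\mathcal F_n)$. Starting from a deterministic $Z_1$, define
\[
Z_{n+1}=Z_n-\gamma_nJ(Z_n-X_{n+1}),\qquad \Zb_n=\frac1n\sum_{k=1}^nZ_k,
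\]
where $\gamma_n=c_\gamma n^{-\alpha}$, $c_\gamma>0$ and $\alpha\in(1/2,1)$. Put
\[
\tau:=\frac{1-a}{1-\alpha},\qquad \beta_c:=\frac a{1-\alpha},\qquad
h(t):=\begin{cases}
t^{a/\beta}&\text{if }\beta<\beta_c,\\
t^{a/\beta}(1+\log t)^\alpha&\text{if }\beta=\beta_c,\\
t^{1/(\beta+\tau)}&\text{if }\beta>\beta_c,
\end{cases}
\]
for $t\ge1$. We shall see that $h(t)$ is the distance from $m$ which the algorithm reaches with probability $e^{-t}$. Since $\beta<\beta_c$ is equivalent to $\beta/a<\beta+\tau$, we always have
\begin{equation}\label{th}
t\le h(t)^{\beta+\tau}.
\end{equation}
Finally, let $w:=\beta/a$. Let $w':=w/(w-1)$ if $w>1$, and $w':=\infty$ otherwise. The norm $\|\gamma\|_{w'}$ of the step sequence in $\ell^{w'}$ is finite exactly when $\beta<\beta_c$. It then equals $c_\gamma$ if $w\le1$ and $c_\gamma\zeta(\alpha w')^{1/w'}$ if $w>1$, where $\zeta$ is Riemann's function.

\subsection{Some properties of the gradient}

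For $x\neq0$, the differential $DJ(x)$ is self-adjoint, with spectrum in $[a\|x\|^{a-1},\|x\|^{a-1}]$. Hence the spectrum of $\Gamma:=\E[DJ(m-X)]$ lies in a compact subset of $(0,\infty)$.

\begin{prop}\label{propJ}
There is a constant $C$, depending only on $p$, such that for all $x,z\in H$ (with $x\ne0$ in the last two lines),
\begin{align}
\|J(x+z)-J(x)\|&\le C\|z\|^a,\label{J1}\\
\langle J(x+z)-J(x),z\rangle&\ge a\|z\|^2(\|x\|+\|z\|)^{a-1},\label{J2}\\
\|J(x+z)-J(x)-DJ(x)z\|&\le C\|x\|^{a-2}\|z\|^2.\label{J3}
\end{align}
Consequently, there are $c,C'>0$ such that for all $z\in H$,
\begin{equation}\label{Phi}
\langle\Phi(m+z),z\rangle\ge\frac{c\|z\|^2}{(1+\|z\|)^{1-a}},\qquad
\|\Phi(m+z)-\Gamma z\|\le C'\min\{\|z\|^2,\|z\|\}.
\end{equation}
\end{prop}

\section{Examples}\label{secex}

\noindent\textbf{Gaussian data in a Hilbert space.} Let $X$ be Gaussian, with a covariance operator of rank at least $2$. By symmetry, $m=\E X$. Some two dimensional projection of $X$ has a bounded density and $3-p<2$, so \textbf{(H)} holds. Let $\sigma^2$ be the largest eigenvalue of the covariance and $\omega$ an associated unit eigenvector. We have $\E\exp(c\|X-m\|^2)<\infty$ for $c<1/(2\sigma^2)$. The coordinate of $X-m$ along $\omega$ is independent of the orthogonal part, so $\pi_{\omega,\epsilon}(y)\ge\frac12\PP(\langle X-m,\omega\rangle\ge y)$ for large $y$. Thus \textbf{(E$_2$)} holds with $\lambda=1/(2\sigma^2)$.

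\medskip
\noindent\textbf{Exponential power laws.} Let $H=\mathbb R^d$ with $d\ge2$, and let $X$ have a density proportional to $\exp(-\|Bx\|^\beta)$, where $B$ is invertible. The density is bounded, which gives \textbf{(H)}. Integration in polar coordinates gives \textbf{(E$_\beta$)} with $\lambda=\min_{\|\omega\|=1}\|B\omega\|^\beta$.

\section{Rates of deviation}\label{secrates}

\subsection{Non asymptotic bounds}

The first theorem identifies the quantiles of the error up to constants.

\begin{theo}\label{theodev}
Suppose \textbf{(W$_\beta$)} holds, and let
\[
r_n(t):=\sqrt{\frac tn}+\frac{h(t)^{1+\tau}}n.
\]
\begin{itemize}
\item[(i)] There is a constant $C$ such that for all $1\le t\le n$,
\[
\PP\left(\|\Zb_n-m\|>Cr_n(t)\right)\le4e^{-t}.
\]
\item[(ii)] If \textbf{(L$_\beta$)} also holds, there are $c,t_0>0$ such that whenever $t_0\le t\le n$ and $h(t)^\tau\le n$,
\[
\PP\left(\|\Zb_n-m\|\ge cr_n(t)\right)\ge e^{-t}.
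\]
\end{itemize}
\end{theo}

The constant $C$ does not involve the dimension. It depends only on $p,\alpha,c_\gamma,\beta$, on the constant in \textbf{(W$_\beta$)}, and on upper bounds for the expectation in \textbf{(W$_\beta$)}, for $\E\|X-m\|^{p-3}$ and for $\|Z_1-m\|$. Under \textbf{(W$_\beta$)} and \textbf{(L$_\beta$)} with $\beta\ne\beta_c$, the theorem shows that for each small $x>0$,
\[
-\log\PP(\|\Zb_n-m\|>x)\asymp n^\theta,\qquad
\theta:=\min\left\{1,\ \frac{\beta}{a(1+\tau)},\ \frac{\beta+\tau}{1+\tau}\right\}.
\]
The three exponents correspond to Gaussian fluctuations, to a few large outliers, and to a long run of outliers.

\subsection{Large deviations}

The next theorem assumes no regularity of the tail of $X$.

\begin{theo}\label{theoiff}
Suppose either that $p>2-\alpha$, or that $p<2-\alpha$ and $\dim H<\infty$. Let
\[
\beta_*:=\max\{1,a(1+\tau)\}=
\begin{cases}\dfrac{(p-1)(3-p-\alpha)}{1-\alpha}&\text{if }p>2-\alpha,\\[1ex]
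1&\text{if }p<2-\alpha.\end{cases}
\]
The following statements are equivalent.
\begin{itemize}
\item[(a)] For some $x>0$, $\limsup_nn^{-1}\log\PP(\|\Zb_n-m\|>x)<0$.
\item[(b)] For some $c>0$, all $n\geq1$ and all $x>0$, $\PP(\|\Zb_n-m\|>x)\le4\exp(-cn\min\{x^2,1\})$.
\item[(c)] Assumption \textbf{(W$_{\beta_*}$)} holds.
\end{itemize}
\end{theo}

The exponent $\beta_*$ tends to $1$ as $p\to1$ and as $p\to2$, but it exceeds $1$ on the whole interval $(2-\alpha,2)$, which contains $[3/2,2)$. For fixed $p$ it tends to infinity as $\alpha\to1$. The value $p=2-\alpha$ is a true exception. There, by Theorem \ref{theodev}, any $\beta>1$ gives (b), whereas under \textbf{(W$_1$)} and \textbf{(L$_1$)} the speed is $n/(\log n)^{\alpha/(1-\alpha)}$.

We now give the exact rate when a few outliers dominate. If $p\ge2-\alpha$, then $a(1+\tau)\le\beta_c$, so every $\beta$ below the threshold is covered.

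\begin{theo}\label{theoexact}
Suppose \textbf{(E$_\beta$)} holds with $\beta<\min\{\beta_c,a(1+\tau)\}$, so that $\theta=w/(1+\tau)<1$. Let
\[
A:=(\tau c_\gamma)^{-1/(1-\alpha)}\int_0^1(1-u^{1-\alpha})^{1/(2-p)}\,du.
\]
For every bounded sequence $(x_n)$ such that $x_nn^{(1-\theta)/(2-\theta)}\to\infty$, and in particular for every positive constant sequence,
\[
\lim_{n\to\infty}\frac{\log\PP(\|\Zb_n-m\|>x_n)}{(nx_n)^\theta}=-\frac{\lambda}{A^\theta\|\gamma\|_{w'}^{w}}.
\]
\end{theo}

Outside this range of $\beta$, we determine the speed but not the constant.

\subsection{The constants in the $L^q$ rates}

Under \textbf{(W$_\beta$)}, the content of Theorem 4.4 of \citet{GB} for $p$-means is the finiteness of
\[
\mathcal K_q:=\sup_{n\ge1}\sqrt n\left(\E\|\Zb_n-m\|^q\right)^{1/q}.
\]

\begin{theo}\label{theoLq}
Under \textbf{(W$_\beta$)}, there is $C$ such that $\mathcal K_q\le C(\sqrt q+h(q)^{1+\tau/2})$ for all $q\ge1$. If \textbf{(L$_\beta$)} also holds, the reverse inequality is true with another positive constant.
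\end{theo}

Taking $\beta=2$ in Theorems \ref{theodev}, \ref{theoexact} and \ref{theoLq} gives two successive transitions.

\begin{cor}
Let $X$ be Gaussian, with a covariance of rank at least $2$. Then $\mathcal K_q=O(\sqrt q)$ if and only if $\alpha<(3-p)/2$. For each $x>0$, the probability $\PP(\|\Zb_n-m\|>x)$ is exponentially small in $n$ if and only if
\[
\alpha\le1-\frac{(p-1)(2-p)}{3-p}.
\]
The last inequality holds for all $p\in(1,2)$ if and only if $\alpha\le2\sqrt2-2$.
\end{cor}

The simulations of \citet{GB} use a standard Gaussian vector, $p=3/2$, and values of $\alpha$ from $0.55$ to $0.9$. For this model, with a deterministic start, the transitions occur at $3/4$ and $5/6$. At $\alpha=0.9$,
\[
\log\PP(\|\Zb_n-m\|>x)\sim-\frac{\left(66\,(5c_\gamma)^{10}\,nx\right)^{2/3}}{2c_\gamma^4\,\zeta(6/5)^3}.
\]
The constant is large unless $c_\gamma$ is small, so in this example the loss concerns the far tail and would not appear in a table of quadratic errors.

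\begin{rmq}\label{rmqemp}
The empirical $p$-mean $\widehat m_n$ satisfies (b) under \textbf{(W$_a$)} alone. Indeed, with $d_n=\|\widehat m_n-m\|$, inequality \eqref{J2} gives
\[
\frac{ad_n}n\sum_{k=1}^n(\|X_k-m\|+d_n)^{a-1}\le\Big\|\frac1n\sum_{k=1}^nJ(X_k-m)\Big\|.
\]
Outside an event of exponentially small probability, half of the observations lie in a fixed ball. It remains to apply Bernstein's inequality in Hilbert spaces to the centered variables $J(X_k-m)$, whose norms have an exponential moment. The thresholds above are therefore due to the algorithm.
\end{rmq}

\section{Proofs}\label{secproofs}

By translation, we take $m=0$. The letters $c,C$ denote positive constants which may change from line to line. They never depend on $n,N,t,L$ or $R$.

\subsection{Some decompositions of the algorithm}

Let $\chi_{k+1}:=J(Z_k)-J(Z_k-X_{k+1})$. By \eqref{J1}, $\|\chi_{k+1}\|\le C\|X_{k+1}\|^a$, wherever $Z_k$ is. With $\xi_{k+1}:=\chi_{k+1}-\E[\chi_{k+1}|\mathcal F_k]$ and $\delta_k:=\Phi(Z_k)-\Gamma Z_k$, we have
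\begin{align}
Z_{k+1}&=Z_k-\gamma_kJ(Z_k)+\gamma_k\chi_{k+1}\label{decfar}\\
&=Z_k-\gamma_k\Phi(Z_k)+\gamma_k\xi_{k+1}=(I-\gamma_k\Gamma)Z_k+\gamma_k(\xi_{k+1}-\delta_k).\label{decnear}
\end{align}
Following \citet{PJ}, we iterate \eqref{decnear} and sum. For $N\le n$,
\begin{equation}\label{decsum}
\sum_{k=N}^nZ_k=B_NZ_N+\sum_{k=N}^{n-1}\gamma_kB_{k+1}(\xi_{k+1}-\delta_k),\qquad
B_k:=\sum_{j=k}^n\prod_{i=k}^{j-1}(I-\gamma_i\Gamma).
\end{equation}
The product has norm at most $C\exp(-c(j^{1-\alpha}-k^{1-\alpha}))$. Summing separately over $j\le2k$ and $j>2k$ gives $\|B_k\|_{op}\le Ck^\alpha$.

Far from the origin, \eqref{decfar} is a perturbation of the equation $\dot z=-J(z)$, whose flow is
\[
\varphi_s(z)=\left(\|z\|^{1-a}-(1-a)s\right)_+^{1/(1-a)}\frac z{\|z\|},\qquad\varphi_s(0)=0.
\]
It moves along a ray and reaches $0$ in finite time. Let $s_k:=\sum_{l<k}\gamma_l$, so that $(1-a)s_k=\tau c_\gamma k^{1-\alpha}+O(1)$. A Riemann sum and the bound $\|\varphi_s(z)\|\ge\|z\|-s\|z\|^a$ give, respectively,
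\begin{align}
\sum_{j\ge1}\|\varphi_{s_j}(z)\|&\sim A\|z\|^{1+\tau}&&\text{as }\|z\|\to\infty,\label{area}\\
\sum_{j=1}^n\|\varphi_{s_j}(z)\|&\ge c\|z\|\min\{n,\|z\|^\tau\}&&\text{for }\|z\|\ge1.\label{arealow}
\end{align}
Only $O(\|z\|^\tau)$ terms in \eqref{area} are nonzero.

We need two deterministic lemmas, proved in the Appendix. The first compares the algorithm with the flow.

\begin{lem}\label{lemflow}
Let $K,R\ge1$ and $i\le N\le KR^\tau$. If $\|Z_i\|\le KR$, then
\[
\max_{i\le k\le N}\|Z_k-\varphi_{s_k-s_i}(Z_i)\|\le C\sum_{l=i}^{N-1}\gamma_l\|X_{l+1}\|^a+C_KR^{1-a+a^2}.
\]
\end{lem}

The second bounds the height and the area of all large excursions in terms of the outliers alone. For $L\ge L_0:=\max\{1,c_\gamma^{1/(1-a)}\}$ and $N\le n$, set
\[
Y_k:=\|X_{k+1}\|\one_{\|X_{k+1}\|>L},\qquad
D:=\max\Big\{2L,\max_{N\le k\le n}\|Z_k\|\Big\},\qquad
F_b:=\sum\|Z_k\|^b\one_{\|Z_k\|>4L}.
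\]
Here and below, sums without limits run over $N\le k\le n$.

\begin{lem}\label{lemfar}
For $b\in[a,2]$,
\begin{align}
F_b&\le C\Big(N^\alpha D^{1+b-a}+D^{b+\tau}+\sum Y_k^b\Big),\label{Fb}\\
D&\le C\Big(L+\|Z_N\|+\sum\gamma_kY_k^a\Big).\label{D1}
\end{align}
Moreover, if $t\ge1$ and $\sum Y_k^\beta\le t$, then
\begin{equation}\label{D2}
D\le C\left(L+\|Z_N\|+h(t)\right).
\end{equation}
\end{lem}

\subsection{Proof of Theorem \ref{theodev} (i)}

Assume \textbf{(W$_\beta$)}, and fix $c_0>0$ with $\E\exp(2c_0\|X\|^\beta)<\infty$. For $t\ge1$, take
\[
L:=C_0\left(\log(e+n/t)\right)^{1/\beta},
\]
with $C_0\ge L_0$ so large that $\E[e^{c_0\|X\|^\beta}\one_{\|X\|>L}]\le t/n$ for all $n,t$. Then $n\E Y_k^a\le Ct$ and $\E\exp(c_0\sum Y_k^\beta)\le(1+t/n)^n\le e^t$. Therefore, with probability at least $1-e^{-t}$,
\begin{equation}\label{budget}
\sum Y_k^\beta\le2t/c_0,
\end{equation}
and \eqref{D2} then holds with a larger constant. Put
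\[
b_0:=\min\{1,\max\{a,\beta\}\},\qquad t_*:=t^{\max\{1,a/\beta\}}.
\]
Each $Y_k$ is either $0$ or at least $1$, so \eqref{budget} implies $\sum Y_k^a\le\sum Y_k^{b_0}\le Ct_*$. Since $F_1\le D^{1-b_0}F_{b_0}$, it also implies
\begin{equation}\label{F1}
F_1\le C\left(N^\alpha D^{2-a}+D^{1+\tau}+D^{1-b_0}t_*\right).
\end{equation}
We record two elementary facts. First, by \eqref{th} and $\tau>1-a$,
\begin{equation}\label{cases}
h(t)^{1-b_0}t_*=\left.\begin{cases}t&\text{if }\beta\ge1\\ h(t)^{1-\beta}t&\text{if }a\le\beta<1\\ h(t)^{2-a}&\text{if }\beta<a\end{cases}\right\}\le t+h(t)^{1+\tau}.
\end{equation}
Second, for fixed $\kappa\geq0$ and $1\le t\le n$,
\begin{equation}\label{logs}
L^\kappa(n^{1-\alpha}+t_*)\le C_\kappa\left(\sqrt{nt}+h(t)^{1-b_0}t_*\right).
\end{equation}
Indeed, $\alpha>1/2$ and $L^\kappa\le C_\kappa\sqrt{n/t}$, which settles the case $\beta\ge a$. If $\beta<a$, then $t_*=h(t)$, and we also use $L^\kappa h(t)\le L^{\kappa(2-a)/(1-a)}+h(t)^{2-a}$.

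We prove the main estimate from an arbitrary starting time, because it will be used again after an excursion.

\begin{prop}\label{propmain}
Let $1\le N\le n$ and $1\le t\le n$. Given $\mathcal F_N$, with probability at least $1-4e^{-t}$, inequality \eqref{budget} holds and
\[
\Big\|\sum_{k=N}^nZ_k\Big\|\le C\left(\sqrt{nt}+N^\alpha(D^{2-a}+L^3)+D^{1+\tau}+(D+h(t))^{1-b_0}t_*\right).
\]
\end{prop}

\begin{proof}
We work on the event \eqref{budget}, and discard two more events.

\medskip\noindent\textbf{Step 1: the noise.} Let $\xi'_{k+1}$ be $\chi_{k+1}\one_{\|X_{k+1}\|\le L}$ minus its conditional expectation given $\mathcal F_k$. Then
\[
\|\xi'_{k+1}\|\le CL,\qquad\E[\|\xi'_{k+1}\|^2|\mathcal F_k]\le C,\qquad\|\xi_{k+1}-\xi'_{k+1}\|\le C(Y_k^a+\E Y_k^a).
\]
The operators $\gamma_kB_{k+1}$ are deterministic and uniformly bounded. By Theorem \ref{theopin}, outside an event of probability $2e^{-t}$,
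\begin{equation}\label{noise}
\Big\|\sum_{k=N}^{n-1}\gamma_kB_{k+1}\xi_{k+1}\Big\|\le C(\sqrt{nt}+Lt+t_*).
\end{equation}

\noindent\textbf{Step 2: the iterates near the origin.} Let
\[
I_k:=\one_{\|Z_k\|\le4L},\qquad W_k:=\min\{\|Z_k\|,4L\}^2,\qquad Q:=\sum I_k\|Z_k\|^2,
\]
and $U_{k+1}:=J(Z_k-X_{k+1})=\Phi(Z_k)-\xi_{k+1}$. We claim that
\[
\frac{W_{k+1}-W_k}{\gamma_k}\le-2I_k\langle Z_k,U_{k+1}\rangle+CL^2\gamma_k+CLY_k^a.
\]
If $I_k=0$, the left side is nonpositive. If $I_k=1$ and $Y_k=0$, expand $\|Z_{k+1}\|^2$ and use $\|U_{k+1}\|\le5L$. If $I_k=1$ and $Y_k>0$, then $\|U_{k+1}\|\le5Y_k^a$, and both the left side and $2|\langle Z_k,U_{k+1}\rangle|$ are at most $8L\|U_{k+1}\|$. This proves the claim.

Sum these inequalities by parts, using $\gamma_k^{-1}-\gamma_{k-1}^{-1}\le Ck^{\alpha-1}$. By \eqref{Phi}, there are constants $c_1,C_1>0$ such that
\[
\frac{c_1}LQ\le2\sum I_k\langle Z_k,\xi'_{k+1}\rangle+C_1\sum k^{\alpha-1}W_k+CL^2(N^\alpha+n^{1-\alpha}+t_*).
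\]
By Hoeffding's lemma applied conditionally, $\exp(\eta\sum I_k\langle Z_k,\xi'_{k+1}\rangle-C\eta^2L^2Q)$ has expectation at most $1$ for every $\eta>0$. Take for $\eta$ a small multiple of $L^{-3}$. Outside an event of probability $e^{-t}$, the first term on the right is then at most $c_1Q/(4L)+CL^3t$.

In the second term, $W_k\le I_k\|Z_k\|^2+4L(1-I_k)\|Z_k\|$. The indices such that $C_1k^{\alpha-1}\le c_1/(4L^2)$ thus contribute at most $c_1Q/(4L)+c_1F_1/L$. The other indices satisfy $k\le CL^{2/(1-\alpha)}$ and contribute at most $CL^{2/(1-\alpha)}$. With $\kappa=1+2/(1-\alpha)$, we obtain
\begin{equation}\label{Q}
Q\le C\left(F_1+L^3N^\alpha+L^\kappa(n^{1-\alpha}+t_*)\right).
\end{equation}

\noindent\textbf{Conclusion.} In \eqref{decsum}, we have $\|B_NZ_N\|\le CN^\alpha D$, and $\sum\|\delta_k\|\le C(Q+F_1)$ by \eqref{Phi}. It remains to insert \eqref{noise}, \eqref{Q} and \eqref{F1}, and to apply \eqref{logs}.
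\end{proof}

Now take $N=1$. By \eqref{D2}, $D\le C(L+h(t))$. Since $2-a<1+\tau$, inequalities \eqref{logs} and \eqref{cases} show that the bound of Proposition \ref{propmain} is at most $C(\sqrt{nt}+h(t)^{1+\tau})$. This proves part (i).

The lower bounds on $\Gamma$ and in \eqref{Phi} depend only on an upper bound for $\E\|X\|$, since $\E(\|X\|+r)^{a-1}\ge(\E\|X\|+r)^{a-1}$ for $r\ge0$. Hence $C$ has the dependence announced after the theorem. \qed

\subsection{Forcing an excursion}

For lower bounds, we must make sure that the later iterates do not cancel the area of an excursion.

\begin{lem}\label{lemdescent}
Suppose \textbf{(W$_\beta$)} holds for some $\beta>0$. For $K\ge1$ and $\epsilon>0$, there is $C$ with the following property. If $R:=\|z\|\ge C$, $i\le KR^\tau$ and $n\ge i$, then given $Z_i=z$, with probability at least $1/2$,
\[
\Big\|\sum_{k=i}^n\left(Z_k-\varphi_{s_k-s_i}(z)\right)\Big\|\le\epsilon R\min\{n,R^\tau\}+C\sqrt n.
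\]
When $n\le KR^\tau$, assumption \textbf{(W$_\beta$)} is not needed.
\end{lem}

\begin{proof}
The symbols $o$ and $O$ refer to $R\to\infty$ and are uniform in $i,n$. Let $N=\lceil K'R^\tau\rceil$, with $K'\ge K$ so large that $\varphi_{s_N-s_i}(z)=0$. By Markov's inequality, with probability at least $3/4$,
\[
\sum_{l=i}^{N-1}\gamma_l\|X_{l+1}\|^a\le4s_N\E\|X\|^a=O(R^{1-a}).
\]
Lemma \ref{lemflow} then gives $Z_k=\varphi_{s_k-s_i}(z)+o(R)$ for $i\le k\le N$. This is enough if $n\le N$.

If $n>N$, apply also Proposition \ref{propmain} with $t=3$, noting that $4e^{-3}<1/4$. As $\|Z_N\|=o(R)$, \eqref{D2} gives $D\le o(R)+CL$. Now $\alpha\tau+2-a=1+\tau$, $N^\alpha L^3\le N+L^{3/(1-\alpha)}$, and every power of $L$ is $O(\sqrt n)$. Hence $\|\sum_{k=N}^nZ_k\|\le o(R^{1+\tau})+O(\sqrt n)$.
\end{proof}

\begin{prop}\label{propclimb}
Suppose \textbf{(W$_\beta$)} holds for some $\beta>0$. For $K\ge1$ and $\eta\in(0,1)$, there are $\epsilon\in(0,1)$ and $C$ with the following property. Let $R\ge C$, $n\ge CR^\tau$ and $M\le KR^\tau$. Let $y_1,\dots,y_M\ge R/\epsilon$ satisfy $\sum_{k=1}^M\gamma_ky_k^a\ge(1+\eta)R$. Then for every unit vector $\omega$,
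\[
\PP\left(n\|\Zb_n\|\ge(1-\eta)AR^{1+\tau}-C\sqrt n\right)\ge\frac12\prod_{k=1}^M\pi_{\omega,\epsilon}(y_k).
\]
If $M=1$, the product may be replaced by $\PP(\|X\|\ge y_1)$.
\end{prop}

\begin{proof}
Let $T$ be the first index such that $\|Z_T\|\ge R$. Call $k\le M$ favourable if $X_{k+1}$ satisfies the two conditions defining $\pi_{\omega,\epsilon}(y_k)$. If $k<T$ is favourable, then $(X_{k+1}-Z_k)/\|X_{k+1}\|$ is within $2\epsilon$ of $\omega$. By homogeneity and \eqref{J1},
\[
\big\|J(X_{k+1}-Z_k)-\|X_{k+1}\|^a\omega\big\|\le\epsilon'\|X_{k+1}\|^a,
\]
where $\epsilon'=O(\epsilon^a)$. We choose $\epsilon$ so that $\epsilon'\le\eta/10$. Thus, if $k\le T$ and all indices below $k$ are favourable,
\[
\|Z_k-Z_1-\Sigma_k\omega\|\le\epsilon'\Sigma_k,\qquad\Sigma_k:=\sum_{l<k}\gamma_l\|X_{l+1}\|^a.
\]
For large $R$, it follows that $T\le M+1$ whenever $1,\dots,M$ are all favourable. So the event
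\[
\Omega:=\{T\le M+1\text{ and every }k<T\text{ is favourable}\}\in\mathcal F_T
\]
has probability at least $\prod_k\pi_{\omega,\epsilon}(y_k)$. On $\Omega$, for large $R$, we have $\langle Z_k,\omega\rangle\ge-\|Z_1\|$ for $k<T$, and $\langle Z_T,\omega\rangle\ge(1-3\epsilon')\|Z_T\|$.

Let $\mathcal A:=\sum_{k=T}^n\|\varphi_{s_k-s_T}(Z_T)\|$. We have $s_k-s_T\le s_{k-T+1}$, and $T\le n/2$ if $C$ is large. Hence \eqref{arealow} and \eqref{area} give
\[
\mathcal A\ge c\|Z_T\|\min\{n,\|Z_T\|^\tau\},\qquad\mathcal A\ge(1-\epsilon')AR^{1+\tau}.
\]
Apply Lemma \ref{lemdescent} at time $T$, with parameters $K+1$ and $c\epsilon'$. On $\Omega$, with conditional probability at least $1/2$,
\[
\langle n\Zb_n,\omega\rangle\ge(1-4\epsilon')\mathcal A-M\|Z_1\|-C\sqrt n.
\]
Since $M=o(R^{1+\tau})$, the result follows. For $M=1$, run the same argument with $\omega=X_2/\|X_2\|$.
\end{proof}

We shall use three choices of outliers, with $\eta=1/2$. Each is admissible for large $R$.
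\begin{itemize}
\item[\textbf{(O1)}] $M=1$ and $y_1=(2R/c_\gamma)^{1/a}$. Then $y_1^\beta\le CR^w$.
\item[\textbf{(O2)}] $M=\lfloor KR^\tau\rfloor$, with $K$ such that $s_{M+1}\ge2R^{1-a}$, and $y_k=R/\epsilon$. Then $\sum_{k\le M}y_k^\beta\le CR^{\beta+\tau}$.
\item[\textbf{(O3)}] $M=\lfloor R^{\tau/2}\rfloor$ and $y_k^a=2Rk^{\alpha-1}/(c_\gamma\log M)$, so that $y_k^a\ge cR^{(1+a)/2}/\log R$. If $\beta=\beta_c$, then $(1-\alpha)w=1$ and $\sum_{k\le M}y_k^\beta\le CR^w(\log R)^{-\alpha w}$.
\end{itemize}

\subsection{Proof of Theorem \ref{theodev} (ii)}

Let $R=c_2h(t)$. Use \textbf{(O1)} if $\beta<\beta_c$, \textbf{(O2)} if $\beta>\beta_c$, and \textbf{(O3)} if $\beta=\beta_c$. By \textbf{(L$_\beta$)}, if $c_2$ is small and $t$ is large, the product in Proposition \ref{propclimb} is at least $2e^{-t}$. Decreasing $c_2$ if necessary, we get
\begin{equation}\label{low1}
\PP\left(n\|\Zb_n\|\ge ch(t)^{1+\tau}-C\sqrt n\right)\ge e^{-t}\qquad(t\ge t_0,\ n\ge h(t)^\tau).
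\end{equation}
It remains to prove that
\begin{equation}\label{low2}
\PP\left(\|\Zb_n\|\ge c\sqrt{t/n}\right)\ge e^{-t}\qquad(t_0\le t\le n).
\end{equation}
Indeed, one then concludes by \eqref{low1} if $h(t)^{1+\tau}$ exceeds a large multiple of $\sqrt{nt}$, and by \eqref{low2} otherwise.

We use the classical change of measure argument of \citet{Ba}. Choose $v\in H$ such that $\langle X,v\rangle$ is not almost surely zero, and let
\[
f(x):=\tfrac12\left(\operatorname{sign}\langle x,v\rangle-\E\operatorname{sign}\langle X,v\rangle\right).
\]
Then $|f|\le1$ and $\E f(X)=0$. Since $\E J(X)=0$, we also have $\E[f(X)J(X)]\ne0$. For small $\eta>0$, let $\PP_\eta$ be the law of the sample when each observation has density $1+\eta f$ with respect to the law of $X$. Denote by $\Phi_\eta$ and $m_\eta$ the corresponding gradient and $p$-mean.

The norm of $\Phi_\eta(m_\eta)-\Phi_\eta(0)$ is a positive constant times $\eta$. By \eqref{J2}, $\|m_\eta\|\le1$ for $\eta\le\eta_0$, where $\eta_0\le1/2$ is small. By \eqref{J3}, $\|m_\eta\|\ge c\eta$. Thanks to \textbf{(H)}, part (i) holds under $\PP_\eta$ with a constant independent of $\eta\le\eta_0$. In particular, $\PP_\eta(\|\Zb_n-m_\eta\|\le C/\sqrt n)\ge1/2$ for $n\ge3$.

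Take $\eta=\eta_0\sqrt{t/n}$. For $t\ge t_0$ large, the event $\Omega=\{\|\Zb_n\|\ge c\eta/2\}$ satisfies $\PP_\eta(\Omega)\ge1/2$. The Cauchy--Schwarz inequality gives $1/4\le(1+\eta^2)^n\PP(\Omega)\le e^{t/4}\PP(\Omega)$, which proves \eqref{low2}. \qed

\subsection{Proof of Theorem \ref{theoiff}}

Let $\beta=\beta_*$. We have $\beta_*<\beta_c$ if $p>2-\alpha$, and $\beta_*>\beta_c$ if $p<2-\alpha$. In both cases $h(t)^{1+\tau}=t$, so $r_n(t)\le2\sqrt{t/n}$ for $t\le n$. Thus (c) implies (b) by Theorem \ref{theodev} (i). Clearly (b) implies (a).

Assume (a), so that $\PP(\|\Zb_n\|>x)\le Ce^{-cn}$. We first show that $X$ has some Weibull moment. If $\|X_2\|\ge y$ and $y$ is large, then $\|Z_2\|\ge R:=c_\gamma y^a/2$. Take $n=\lfloor R^\tau\rfloor$. By \eqref{arealow} and the last assertion of Lemma \ref{lemdescent}, we have $\|\Zb_n\|\ge cR>x$ with conditional probability at least $1/2$. Hence $\PP(\|X\|\ge y)\le C\exp(-cy^{a\tau})$, and \textbf{(W$_{a\tau}$)} holds.

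We may now apply Proposition \ref{propclimb} with $\eta=1/2$ and $n=\lfloor AR^{1+\tau}/(4x)\rfloor$. For large $R$, the event in that proposition implies $\|\Zb_n\|>x$. Choice \textbf{(O1)} gives
\[
\PP\left(\|X\|\ge(2R/c_\gamma)^{1/a}\right)\le C\exp(-cR^{1+\tau}),
\]
and so \textbf{(W$_{a(1+\tau)}$)} holds. This is (c) when $p>2-\alpha$. Choice \textbf{(O2)} gives
\[
\pi_{\omega,\epsilon}(R/\epsilon)^{\lfloor KR^\tau\rfloor}\le C\exp(-cR^{1+\tau}),
\]
and so $\pi_{\omega,\epsilon}(y)\le Ce^{-cy}$ for every $\omega$. If $\dim H<\infty$, finitely many balls of radius $\epsilon$ centered on the unit sphere cover it, and \textbf{(W$_1$)} follows. \qed

\subsection{Proof of Theorem \ref{theoexact}}

The assumption on $x_n$ means that $(nx_n)^\theta=o(nx_n^2)$, and it implies $\sqrt n=o(nx_n)$. In both halves of the proof, $R^{1+\tau}$ is a constant multiple of $nx_n$. Thus $R$ is larger than a positive power of $n$, and $R^\tau=o(n)$. Fix $\eta\in(0,1)$. The dual norm $\|\gamma\|_{w'}$ appears for the same reason as in the tails of weighted sums of independent variables \citep{GK}.

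\medskip\noindent\textbf{Lower bound.} Define $R$ by $(1-\eta)AR^{1+\tau}=(1+\eta)nx_n$. If $w\le1$, take $M=1$ and $y_1^a=(1+\eta)R/c_\gamma$. If $w>1$, fix $M$ and take
\[
y_k^a=(1+\eta)R\,\gamma_k^{w'-1}\Big/\sum_{l=1}^M\gamma_l^{w'}.
\]
In both cases, $y_k/R\to\infty$, $\sum_{k\le M}\gamma_ky_k^a=(1+\eta)R$, and Proposition \ref{propclimb} together with \textbf{(E$_\beta$)} gives
\[
\log\PP(\|\Zb_n\|>x_n)\ge-(\lambda+o(1))\sum_{k=1}^My_k^\beta=-(\lambda+o(1))\left(\frac{(1+\eta)R}{\|(\gamma_1,\dots,\gamma_M)\|_{w'}}\right)^w.
\]
Divide by $(nx_n)^\theta$, and let $n\to\infty$, then $\eta\to0$ and, if $w>1$, $M\to\infty$.

\medskip\noindent\textbf{Upper bound.} Define $R$ by $AR^{1+\tau}=(1-\eta)nx_n$. Put $u:=(R/\|\gamma\|_{w'})^w$ and $L_1:=(\log n)^{2/\beta}$. For $0<\lambda'<\lambda$, we have $\E[e^{\lambda'\|X\|^\beta}\one_{\|X\|>L_1}]=o(1/n)$. By Markov's inequality, for large $n$, outside an event of probability $2e^{-\lambda'u}$,
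\[
\sum_{l=1}^n\|X_{l+1}\|^\beta\one_{\|X_{l+1}\|>L_1}\le u.
\]
We assume this from now on. Let $N=\lceil K'R^\tau\rceil$, with $K'$ a large constant. For $j\le N$, H\"older's inequality (or $\|\cdot\|_{\ell^1}\le\|\cdot\|_{\ell^w}$ if $w\le1$) gives
\begin{equation}\label{holder}
\sum_{l=j}^N\gamma_l\|X_{l+1}\|^a\le\|(\gamma_l)_{l\ge j}\|_{w'}u^{1/w}+L_1^as_{N+1}=\frac{\|(\gamma_l)_{l\ge j}\|_{w'}}{\|\gamma\|_{w'}}R+o(R).
\end{equation}
We cut the trajectory at the times $i:=\lceil\log n\rceil$ and $N$.

Before time $i$, let $S=\max_{k\le i}\|Z_k\|$. We have $\|Z_{l+1}-Z_l\|\le\gamma_l(\|X_{l+1}\|^a+\|Z_l\|^a)$, so \eqref{holder} with $j=1$ gives $S\le R+o(R)+s_iS^a$. Hence $S\le(1+o(1))R$, and the sum of these iterates is $o(R^{1+\tau})$.

Between $i$ and $N$, the right side of \eqref{holder} with $j=i$ is $o(R)$. Lemma \ref{lemflow} gives $Z_k=\varphi_{s_k-s_i}(Z_i)+o(R)$, uniformly in $k$. Since $s_i=o(R^{1-a})$, there is $z$ with $\|z\|\sim R$ such that $\|\varphi_{s_k-s_i}(Z_i)\|\le\|\varphi_{s_k}(z)\|$ for all $k\ge i$. By \eqref{area} and the choice of $K'$,
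\[
\sum_{k=1}^{N-1}\|Z_k\|\le(A+o(1))R^{1+\tau},\qquad\|Z_N\|=o(R).
\]

After time $N$, apply Proposition \ref{propmain} with $t=\lambda u$. Here $t\asymp(nx_n)^\theta=o(n)$, $h(t)\asymp R$ and $\sqrt{nt}=o(nx_n)$. By \eqref{D1}, \eqref{budget} and H\"older's inequality,
\[
D\le C\left(L+\|Z_N\|+\|(\gamma_l)_{l\ge N}\|_{w'}t^{1/w}\right)=o(R).
\]
The three expressions in \eqref{cases} have orders $R^w$, $R^{1-\beta+w}$ and $R^{2-a}$. All are $o(R^{1+\tau})$, because $\theta<1$, $\beta<\beta_c$ and $\tau>1-a$, respectively. Consequently, $\|\sum_{k=N}^nZ_k\|=o(R^{1+\tau})$.

Altogether, $n\|\Zb_n\|\le(1-\eta+o(1))nx_n$ outside an event of probability $2e^{-\lambda'u}+4e^{-\lambda u}$, where the $o(1)$ is deterministic. As $u=\|\gamma\|_{w'}^{-w}((1-\eta)nx_n/A)^\theta$, we conclude by letting $\lambda'\to\lambda$ and $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{theoLq}}

Let $\psi(t):=\sqrt t+h(t)^{1+\tau/2}$. We show that for all $n,t\ge1$,
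\begin{equation}\label{unif}
\PP\left(\sqrt n\|\Zb_n\|>C\psi(t)\right)\le4e^{-t}.
\end{equation}
Write $h=h(t)$. If $n\ge\max\{t,h^\tau\}$, this follows from Theorem \ref{theodev} (i). Otherwise, take $N=1$ and work on the event \eqref{budget}. We have $L\le Ch$, and hence $D\le Ch$. If $n\le h^\tau$, then $\sqrt n\|\Zb_n\|\le\sqrt nD\le Ch^{1+\tau/2}$.

There remains the case $h^\tau<n<t$. Then $L\le C$ and $\sqrt n\|\Zb_n\|\le C\sqrt t+F_1/\sqrt n$. If $\beta\le1$, then \eqref{F1}, \eqref{cases} and \eqref{th} give $F_1\le Ch^{1+\tau}$, which is enough. If $\beta>1$, let $b=\min\{\beta,2\}$. By H\"older's inequality and \eqref{Fb},
\[
\frac{F_1}{\sqrt n}\le n^{1/2-1/b}F_b^{1/b}\le Cn^{1/2-1/b}(h^{b+\tau}+t)^{1/b}.
\]
For $b=2$, this is at most $C\psi(t)$. For $b=\beta<2$, it is at most $Ch^{1+\tau/2}$, by \eqref{th} and $n>h^\tau$. This proves \eqref{unif}.

Since $\psi(jq)\le Cj^C\psi(q)$ for $j\ge1$, we deduce that
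\[
\E\left[(\sqrt n\|\Zb_n\|)^q\right]\le4\sum_{j\ge1}(C\psi(jq))^qe^{-(j-1)q}\le(C'\psi(q))^q.
\]
For the lower bound with $q$ large, take $t=q$. Inequality \eqref{low2} gives $\mathcal K_q\ge c\sqrt q$, and \eqref{low1} with $n=\lceil h(q)^\tau\rceil$ gives $\mathcal K_q\ge ch(q)^{1+\tau/2}$. For bounded $q$, use $\mathcal K_q\ge\mathcal K_1>0$. \qed

\appendix

\section{Proofs of Proposition \ref{propJ} and Lemma \ref{lemflow}}

\begin{proof}[Proof of Proposition \ref{propJ}]
If $\|z\|\le\|x\|/2$, then \eqref{J1} and \eqref{J3} follow from Taylor's formula, since $\|DJ(x)\|\le\|x\|^{a-1}$ and $\|D^2J(x)\|\le C\|x\|^{a-2}$. If $\|z\|>\|x\|/2$, they follow by bounding each term separately. Inequality \eqref{J2} is obtained by integrating the lower bound on $DJ$ along the segment from $x$ to $x+z$; a possible singularity at $0$ is integrable.

Now take $x=m-X$ and expectations. Inequality \eqref{J2}, restricted to an event of positive probability on which $X$ is bounded, gives the first part of \eqref{Phi}. The second part follows from \eqref{J3} and \textbf{(H)} if $\|z\|\le1$, and from \eqref{J1} and the boundedness of $\Gamma$ otherwise.
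\end{proof}

\begin{proof}[Proof of Lemma \ref{lemflow}]
Since $\|\varphi_s(z)-z\|\le s\|z\|^a$, inequality \eqref{J1} gives
\[
\|\varphi_\gamma(z)-z+\gamma J(z)\|\le\int_0^\gamma\|J(z)-J(\varphi_s(z))\|\,ds\le C\gamma^{1+a}\|z\|^{a^2}.
\]
By \eqref{decfar}, $\|Z_{l+1}-\varphi_{\gamma_l}(Z_l)\|\le C\gamma_l(\|X_{l+1}\|^a+\|Z_l\|^{a^2})$. The maps $\varphi_s$ are $1$-Lipschitz because $J$ is monotone, so these errors add up. Let $\Delta$ be the maximum in the statement. Since $\|Z_l\|\le KR+\Delta$ and $s_N\le C_KR^{1-a}$,
\[
\Delta\le C\sum_{l=i}^{N-1}\gamma_l\|X_{l+1}\|^a+C_KR^{1-a}(R^{a^2}+\Delta^{a^2}).
\]
By Young's inequality, $C_KR^{1-a}\Delta^{a^2}\le\Delta/2+C_K'R^{1/(1+a)}$. Finally, $1/(1+a)\le1-a+a^2$.
\end{proof}

\section{Proof of Lemma \ref{lemfar}}

\noindent\textbf{One step.} Let $z'=z-\gamma J(z-x)$ with $0<\gamma\le c_\gamma$. If $\|z-x\|\ge L_0$, then
\begin{equation}\label{convex}
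z'=(1-\rho)z+\rho x,\qquad\rho=\gamma\|z-x\|^{a-1}\in[0,1].
\end{equation}
If $\|z-x\|<L_0$, then $\|z'-x\|=\big|\|z-x\|-\gamma\|z-x\|^a\big|\le L_0$. In all cases,
\begin{equation}\label{maxp}
\|z'\|\le\max\{\|z\|,\|x\|+L_0\}.
\end{equation}
Let $V(z):=(\|z\|^{1+b-a}-(2L)^{1+b-a})_+$ and $V_k:=V(Z_k)$. We claim that
\begin{equation}\label{onestep}
V_{k+1}\le V_k-\tfrac13\gamma_k\|Z_k\|^{a-1}V_k+C\gamma_kY_k^b,
\end{equation}
where the middle term is $0$ when $V_k=0$. There are three cases.

If $\|Z_k\|\le2L$ and $\|X_{k+1}\|\le L$, then $V_k=V_{k+1}=0$ by \eqref{maxp}.

If $\|Z_k\|>2L$ and $\|X_{k+1}\|\le\|Z_k\|/2$, then \eqref{convex} applies with $\rho\ge\frac23\gamma_k\|Z_k\|^{a-1}$. Hence $\|Z_{k+1}\|\le(1-\frac13\gamma_k\|Z_k\|^{a-1})\|Z_k\|$. This gives \eqref{onestep}, because $V$ is a nondecreasing convex function of the norm which vanishes at $0$.

In the remaining case, $Y_k=\|X_{k+1}\|>\max\{L,\|Z_k\|/2\}$. By \eqref{maxp}, both $Z_k$ and $Z_{k+1}$ lie in the ball of radius $2Y_k$, on which $V$ is $CY_k^{b-a}$-Lipschitz. Moreover, $\|Z_{k+1}-Z_k\|\le\gamma_k(3Y_k)^a$ and $\|Z_k\|^{a-1}V_k\le(2Y_k)^b$. So \eqref{onestep} holds again.

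\medskip\noindent\textbf{Bounding the area.} Divide \eqref{onestep} by $\gamma_k$ and sum by parts:
\[
\frac13\sum\|Z_k\|^{a-1}V_k\le\frac{V_N}{\gamma_N}+C_1\sum k^{\alpha-1}V_k+C\sum Y_k^b.
\]
If $k\ge C_2D^\tau$ with $C_2$ large, then $C_1k^{\alpha-1}\le D^{a-1}/6$, and these terms are absorbed by the left side. The other terms of the middle sum add up to at most $CD^{\alpha\tau}D^{1+b-a}=CD^{b+\tau}$. Since $\|Z_k\|^{a-1}V_k\ge\|Z_k\|^b/2$ when $\|Z_k\|>4L$, inequality \eqref{Fb} follows.

\medskip\noindent\textbf{Bounding the height.} Summing \eqref{onestep} with $b=a$ gives \eqref{D1}. For \eqref{D2}, we may suppose that $D>4\max\{L,\|Z_N\|\}$. Inequality \eqref{onestep} is deterministic, so we may use it with $b=a$ and with $D/4$ in place of $L$. This gives
\[
\frac D2\le C\sum\gamma_kY_k^a\one_{Y_k>D/4}\le Ct^{1/w}\|(\gamma_1,\dots,\gamma_M)\|_{w'},
\]
where $M\le t(D/4)^{-\beta}\le t$ is the number of indices such that $Y_k>D/4$. We used H\"older's inequality and the monotonicity of the steps.

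If $\beta<\beta_c$, the last norm is bounded. If $\beta=\beta_c$, then $1/w'=\alpha$ and the norm is at most $C(1+\log t)^\alpha$. If $\beta>\beta_c$, it is at most $CM^{1-\alpha-1/w}$. In that case $D\le Ct^{1-\alpha}D^{a-\beta(1-\alpha)}$, that is, $D^{\beta+\tau}\le Ct$. In each case $D\le Ch(t)$. \qed

\section{A useful existing result}

The following form of Bernstein's inequality is a consequence of Theorem 3.4 of \citet{Pi}.

\begin{theo}\label{theopin}
Let $(d_k)$ be a finite sequence of martingale differences in a separable Hilbert space. Suppose that almost surely $\|d_k\|\le B$ and $\sum_k\E[\|d_k\|^2|\mathcal F_{k-1}]\le v$. Then for all $r>0$,
\[
\PP\Big(\Big\|\sum_kd_k\Big\|\ge r\Big)\le2\exp\left(-\frac{r^2}{2v+2Br/3}\right).
\]
\end{theo}

\end{document}
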